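# On Finding Small Hyper-Gradients in Bilevel Optimization: A Short Proof via Hessian Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xu and Zhang (2024) proved that the first-order method F²BA finds an $\epsilon$-stationary point of a bilevel hyper-objective with $\tilde{\mathcal O}(\ell\kappa^4\epsilon^{-2})$ gradient calls when the penalty function satisfies a uniform Polyak–Łojasiewicz (PL) condition. Their proof rests on second-order sensitivity theory and on perturbation bounds for pseudo-inverses. We give an elementary, self-contained proof. A single inequality, obtained from the symmetry of one Hessian, shows that the hyper-objective is differentiable, that it obeys a descent lemma, and that the penalty gradient has small bias. The argument keeps the algorithm and the full rate, and removes the assumption on the upper-level Hessian. It also recovers the stochastic rates $\tilde{\mathcal O}(\epsilon^{-4})$ and $\tilde{\mathcal O}(\epsilon^{-6})$. For the companion hardness result, we give a purely quadratic instance.

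## 1 Introduction

A bilevel problem asks for a small value of an upper-level function $f(x,y)$ among pairs in which $y$ minimizes a lower-level function $g(x,\cdot)$. Eliminating $y$ leaves the hyper-objective

$$
\varphi(x)=\min_{y\in Y^*(x)}f(x,y),\qquad Y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\qquad x\in\mathbb R^{d_x}.
$$

As $\varphi$ is generally nonconvex, one looks for a point where the hyper-gradient $\nabla\varphi$ is small.

If $g$ is strongly convex in $y$, the implicit function theorem expresses $\nabla\varphi$ through the inverse of $\nabla^2_{yy}g$. If $g$ is only strictly convex, the task can be intractable (Chen, Xu and Zhang, 2024). Kwon et al. (2024) identified a tractable class that permits nonconvexity and many lower-level minimizers. In the unconstrained case, it consists of problems whose penalty function $\sigma f+g$ is PL in $y$, uniformly for small $\sigma\ge0$. They obtained the rate $\tilde{\mathcal O}(\epsilon^{-3})$. The main theorem of Chen, Xu and Zhang (2024, Theorem 4.1) improves this to $\tilde{\mathcal O}(\epsilon^{-2})$, which matches the single-level lower bound of Carmon et al. (2020) up to a logarithm.

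The difficulty is that $\nabla^2_{yy}g$ may be singular. The existing proof first writes $\nabla\varphi$ with a Moore–Penrose inverse. Since pseudo-inversion is discontinuous, it then needs range inclusions and a spectral gap to control this formula. The recent analysis of Shi et al. (2026) imports the same estimates. This suggests the following question.

> *Can the near-optimal rate be proved without any formula for the hyper-gradient?*

We show that it can.

**Theorem 1.1** (Informal version of Theorem 4.1). *For nonconvex-PL bilevel problems, F²BA reaches an $\epsilon$-stationary point of $\varphi$ after $\tilde{\mathcal O}(\ell\kappa^4\epsilon^{-2})$ gradient calls, even if $f$ is not twice differentiable.*

Our proof works with the values of $\varphi$. Let $G$ be the direction that F²BA would use at $x$ if its inner problems were solved exactly. We prove directly that

$$
|\varphi(x+s)-\varphi(x)-\langle G,s\rangle|\le 3\ell\kappa^3\,\|s\|\,(\sigma+\|s\|)\qquad\text{for all }s .
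$$

Everything the algorithm needs from $\varphi$ follows by sending $s$ or $\sigma$ to zero. Table 1 compares the two proofs, and Appendix A discusses earlier work and the ideas we borrow. We use no external result beyond calculus and elementary probability.

**Table 1.** Ingredients of the two proofs of the main theorem.

| Step | Chen, Xu and Zhang (2024) | This paper |
|---|---|---|
| The choice of minimizer is irrelevant | Generalized Danskin theorem (cited) | One use of the PL inequality |
| $\nabla\varphi$ exists and the bias is $\mathcal O(\sigma)$ | Mixed derivatives of the value function (cited) | The inequality above |
| Descent lemma for $\varphi$ | Pseudo-inverse formula, range inclusions, spectral gap, perturbation identity | The same inequality |
| Inner-loop errors | Hausdorff stability and an unrolled recursion | A one-step potential |
| Hessian of $f$ | Two blocks assumed Lipschitz | Need not exist |

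**Notations.** The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\mathrm{dist}(y,S)=\inf_{p\in S}\|y-p\|$. We write $v_{[j]}$ for a coordinate of $v$ and $\mathrm{supp}(v)$ for the set of indices of its nonzero coordinates. Logarithmic factors are suppressed in $\tilde{\mathcal O}$.

## 2 Preliminaries

**Definition 2.1.** A function $h$ is *$\beta$-smooth* if $\nabla h$ is $\beta$-Lipschitz. It has *$\rho$-Lipschitz Hessians* if $\nabla^2h$ is $\rho$-Lipschitz.

In the second case, integrating $\nabla^2h$ along a segment gives

$$
\|\nabla h(u+a)-\nabla h(u)-\nabla^2h(u)a\|\le\tfrac\rho2\|a\|^2. \tag{1}
$$

**Definition 2.2.** A differentiable function $h$ is *$\mu$-PL*, with $\mu>0$, if it attains its minimum $h^*$ and $2\mu(h(y)-h^*)\le\|\nabla h(y)\|^2$ for every $y$.

**Definition 2.3.** A point $x$ is *$\epsilon$-stationary* for $\varphi$ if $\|\nabla\varphi(x)\|\le\epsilon$.

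## 3 A Negative Result for Strictly Convex Lower-Level Functions

We first recall why convexity alone is insufficient. The main theorem does not depend on this section.

Suppose $g$ does not depend on $x$. Following Chen, Xu and Zhang (2024), call an algorithm with $T$ outer and $K$ inner steps *zero-respecting* if it starts at the origin and

$$
\begin{aligned}
\mathrm{supp}(y_t^0)&\subseteq\textstyle\bigcup_{j<t,\;k\le K}\mathrm{supp}(y_j^k),\\
\mathrm{supp}(y_t^{k+1})&\subseteq\textstyle\bigcup_{i\le k}\big(\mathrm{supp}\,\nabla_yf(x_t,y_t^i)\cup\mathrm{supp}\,\nabla g(y_t^i)\big),\\
\mathrm{supp}(x_{t+1})&\subseteq\textstyle\bigcup_{j\le t}\mathrm{supp}\,\nabla_xf(x_j,y_j^K).
\end{aligned}
$$

Their Theorem 3.2 defeats these algorithms with an upper-level function built by Hermite interpolation. We keep their $g$, a variant of the chain of Nesterov (2018), and reach the same conclusions with a quadratic $f$.

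**Theorem 3.1.** *Let $d_x=1$ and $d_y=n=2TK$. Let $w_{[j]}=0$ for $j\le n/2$ and $w_{[j]}=2/\sqrt n$ otherwise. Define*

$$
f(x,y)=\frac{x^2+1}{2}+x\langle w,y\rangle,\qquad
g(y)=\frac18\Big(y_{[1]}-\frac1{\sqrt n}\Big)^2+\frac18\sum_{j=1}^{n-1}(y_{[j+1]}-y_{[j]})^2 .
$$

*Then $g$ is strictly convex and $1$-smooth, $f$ is $2$-smooth, and $\varphi(x)=(x+1)^2/2$. For $x$ in the sublevel set $\{\varphi\le\varphi(0)\}$, $f$ is $2\sqrt2$-Lipschitz in $y$. Every zero-respecting algorithm has $x_t=0$ for all $t\le T$.*

## 4 Positive Results under the PL Condition

### 4.1 The Assumptions

Let $h_\sigma=\sigma f+g$ and $Y^*_\sigma(x)=\arg\min_yh_\sigma(x,y)$, so that $Y_0^*=Y^*$.

**Assumption 4.1.** There is $\bar\sigma>0$ such that:

- (a) $h_\sigma(x,\cdot)$ is $\mu$-PL for every $x$ and every $\sigma\in[0,\bar\sigma]$;
- (b) $f$ is $L_f$-smooth, and $C_f$-Lipschitz in $y$;
- (c) $g$ is $L_g$-smooth and has $\rho_g$-Lipschitz Hessians.

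As usual we take $\mu\le L_g$, which is automatic unless $g$ is independent of $y$. Put

$$
\ell=\max\{C_f,L_f,L_g,\rho_g\},\qquad \kappa=\ell/\mu\ge1,\qquad L=3\ell\kappa^3 .
$$

**Remark 4.1.** Chen, Xu and Zhang (2024) use the same $\ell$ and $\kappa$. They assume in addition that $\nabla^2_{xy}f$ and $\nabla^2_{yy}f$ are $\rho_f$-Lipschitz.

The set $Y^*(x)$ may be large, but the two quantities that matter are constant on it.

**Lemma 4.1.** *Under Assumption 4.1, neither $f(x,z)$ nor $\nabla_xg(x,z)$ depends on the choice of $z\in Y^*(x)$. In particular, $\varphi(x)=f(x,z)$ for every such $z$.*

Both facts are known (Shi et al., 2026; Shen et al., 2023). We prove them together in Appendix C.

### 4.2 One Inequality Controls the Hyper-Objective

F²BA (Chen, Ma and Zhang, 2025) moves along the vector

$$
G_\sigma(x,y,z)=\frac{\nabla_xh_\sigma(x,y)-\nabla_xg(x,z)}{\sigma}.
$$

> **Algorithm 1.** F²BA$(x_0,y_0,\eta,\tau,\sigma,T,K)$
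>
> Set $z_0=y_0$. For $t=0,\dots,T-1$:
>
> 1. Obtain $z_{t+1}$ from $z_t$ by $K$ gradient steps of size $\tau$ on $g(x_t,\cdot)$.
> 2. Obtain $y_{t+1}$ from $y_t$ by $K$ gradient steps of size $\tau$ on $h_\sigma(x_t,\cdot)$.
> 3. Set $v_t=G_\sigma(x_t,y_{t+1},z_{t+1})$ and $x_{t+1}=x_t-\eta v_t$.

The next lemma is the core of the paper. It presupposes no regularity of $\varphi$.

**Lemma 4.2.** *Under Assumption 4.1, let $0<\sigma\le\bar\sigma$, $y\in Y^*_\sigma(x)$ and $z\in Y^*(x)$. For every $s\in\mathbb R^{d_x}$,*

$$
|\varphi(x+s)-\varphi(x)-\langle G_\sigma(x,y,z),s\rangle|\le L\|s\|(\sigma+\|s\|). \tag{2}
$$

The idea is as follows. Switching on the penalty displaces a lower-level solution $u=(x,z)$ by a vector $a$. Moving $x$ to $x+s$ displaces it by a vector $b$. The only delicate term in (2) is $\sigma^{-1}\langle\nabla g(u+a)-\nabla g(u),b\rangle$. Because $\nabla^2g(u)$ is symmetric, we may exchange $a$ and $b$ in this inner product at a third-order cost. After the exchange it is exactly zero, by lower-level optimality.

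Taking limits in (2) gives the two estimates needed for inexact gradient descent.

**Lemma 4.3.** *Under Assumption 4.1, $\varphi$ is differentiable. With $\sigma,x,y,z,s$ as in Lemma 4.2,*

$$
\|G_\sigma(x,y,z)-\nabla\varphi(x)\|\le L\sigma,\qquad
|\varphi(x+s)-\varphi(x)-\langle\nabla\varphi(x),s\rangle|\le L\|s\|^2 .
$$

### 4.3 The Near-Optimal Rate in the Deterministic Case

**Theorem 4.1.** *Let Assumption 4.1 hold and let $\epsilon>0$. Suppose $\Delta=\varphi(x_0)-\inf\varphi$ is finite, and let $R=\mathrm{dist}^2(y_0,Y^*(x_0))$. Writing $\beta=\sigma L_f+L_g$, choose*

$$
\begin{gathered}
0<\eta\le\frac1{4L},\qquad 0<\sigma\le\min\Big\{\frac{\epsilon}{2L},\frac{L_g}{L_f},\bar\sigma,\frac12\Big\},\qquad\tau=\frac1\beta,\\
K\ge\frac{2\beta}{\mu}\log\frac{4\beta}{\mu\sigma^2},\qquad T\ge\frac{8\Delta}{\eta\epsilon^2}+R+1 .
\end{gathered} \tag{3}
$$

*Then Algorithm 1 satisfies*

$$
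\frac1T\sum_{t=0}^{T-1}\|\nabla\varphi(x_t)\|^2\le\epsilon^2,
$$

*so one of its iterates is $\epsilon$-stationary.*

*In particular, for small $\epsilon$ and bounded $\Delta,R$, take $\eta\asymp\ell^{-1}\kappa^{-3}$, $\sigma\asymp\epsilon/(\ell\kappa^3)$ and the least admissible $K,T$. Then $T=\mathcal O(\ell\kappa^3\epsilon^{-2})$, and the number of gradient calls is*

$$
\mathcal O(KT)=\mathcal O\big(\ell\kappa^4\epsilon^{-2}\log(\ell\kappa/\epsilon)\big).
$$

**Remark 4.2.** This contains Theorem 4.1 of Chen, Xu and Zhang (2024), including its parameter choices. Their minimum for $\sigma$ also includes $R/\kappa$ and $\rho_g/\rho_f$, which is admissible because (3) allows any smaller positive $\sigma$. Our cap $1/2$ is redundant once $\epsilon\le L$. Since $L_g\le\beta\le2L_g$, the least admissible $K$ has their order $(L_g/\mu)\log(L_g/(\mu\sigma))$.

### 4.4 The Extension to the Stochastic Case

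**Assumption 4.2.** Each oracle call uses a fresh sample and returns an unbiased estimate of $\nabla f$ or $\nabla g$, with variance at most $M_f^2$ or $M_g^2$ respectively.

**Theorem 4.2.** *In the setting of Theorem 4.1, let Assumption 4.2 hold. Replace every gradient in Algorithm 1 by an average of $B\ge1$ samples, where*

$$
B\ge\Big(\frac{100\,\beta\,(\sigma M_f+M_g)}{\mu\sigma\epsilon}\Big)^2 .
$$

*Then $\frac1T\sum_{t<T}\mathbb E\|\nabla\varphi(x_t)\|^2\le\epsilon^2$. With the particular choices in Theorem 4.1, the least admissible $B$, and bounded $M_f,M_g$, the number of oracle calls is*

$$
\begin{cases}
\mathcal O(\ell\kappa^6\epsilon^{-4}\log(\ell\kappa/\epsilon)),& M_f>0,\ M_g=0,\\
\mathcal O(\ell^3\kappa^{12}\epsilon^{-6}\log(\ell\kappa/\epsilon)),& M_g>0 .
\end{cases}
$$

These are the rates of Chen, Xu and Zhang (2024, Theorem 4.2). Their stochastic algorithm adjusts the inner-loop length through an auxiliary recursion, whereas a fixed $K$ suffices here.

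## 5 Conclusions and Future Works

The near-optimal rate for nonconvex-PL bilevel problems follows from inequality (2) and a routine descent argument. The singularity of the lower-level Hessian causes no difficulty, because the proof uses its symmetry and never inverts it.

The cancellation behind (2) relies on $\nabla_yg$ vanishing at lower-level solutions. This can fail under lower-level constraints, and it would be useful to find a comparably short argument for that setting.

## Appendix A. Related Works

**Penalty methods.** For strongly convex lower levels, Kwon et al. (2023) bounded the bias of the penalty gradient by expanding $\nabla g$ between the two minimizers and inverting $\nabla^2_{yy}g$. Zhou and Niu (2026) give a compact version of that argument. This expansion is one of the two used in Lemma 4.2. Chen, Ma and Zhang (2025) showed that the outer step size need not shrink with $\sigma$, and Jiang et al. (2025) extended this to constrained problems. We take the view of F²BA as warm-started inexact gradient descent from Chen, Ma and Zhang (2025) and Chen, Xu and Zhang (2024).

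**Multiple lower-level minimizers.** The constancy of $\nabla_xg$ on $Y^*(x)$ is part of the Danskin theorem of Shen et al. (2023). The constancy of $f$ is Lemma 4.3 of Shi et al. (2026), and our proof of Lemma 4.1 is their argument with $x$ perturbed along with $\sigma$. For the bias and smoothness estimates, they cite Kwon et al. (2024) and Chen, Xu and Zhang (2024).

Other works assume an error bound or a PL condition on $g$ alone. For convex solution sets, Chen, Li and So (2025) use set smoothness to prove that the optimistic hyper-objective is weakly concave and the pessimistic one weakly convex. Combined with Lemma 4.1, this offers another route to smoothness in that case, but leaves the bias to be bounded separately. Masiha et al. (2026) treat manifolds of minimizers using charts, the implicit function theorem and pseudo-inverses.

**Symmetry and inexact oracles.** The principle that symmetry of second derivatives underlies the penalty gradient comes from equilibrium propagation (Scellier and Bengio, 2017; Zucchet and Sacramento, 2022). There it is applied to the value function along a differentiable branch of solutions. Lemma 4.2 is a finite-difference form of that principle, applied to $g$ itself, so no branch is needed. The shape of (2) recalls the inexact oracles of Devolder et al. (2014). To our knowledge, the direct proof of (2), and its use in place of sensitivity analysis, are new.

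## Appendix B. Proof of Theorem 3.1

The Hessian of $g$ has the quadratic form $\frac14\big(v_{[1]}^2+\sum_j(v_{[j+1]}-v_{[j]})^2\big)$, which lies in $(0,\|v\|^2]$ for $v\ne0$. So $g$ is strictly convex and $1$-smooth. Its minimizer is $y^*=n^{-1/2}\mathbf 1$, and $\langle w,y^*\rangle=1$ gives $\varphi(x)=(x+1)^2/2$.

Since $\|w\|^2=2$, the nonzero eigenvalues of $\nabla^2f$ are $2$ and $-1$. On the sublevel set $[-2,0]$ we have $\|\nabla_yf\|=|x|\,\|w\|\le2\sqrt2$.

Finally, $\nabla_yf(0,y)=0$ and $\nabla_xf(0,y)=\langle w,y\rangle$. If $y$ is supported on the first $m$ coordinates, then $\nabla g(y)$ is supported on the first $m+1$. Thus, as long as $x_0=\dots=x_t=0$ with $t<T$, the vector $y_t^k$ is supported on the first $tK+k\le n/2$ coordinates. Then $\langle w,y_j^K\rangle=0$ for all $j\le t$, which forces $x_{t+1}=0$. ∎

## Appendix C. Proof of Theorem 4.1

We begin with two standard facts about PL functions (Polyak, 1963; Karimi et al., 2016). The proof of (a) is the known Ekeland-type argument; see Liao et al. (2024).

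**Lemma C.1.** *Let $h$ be $\mu$-PL and $\beta$-smooth with $\beta\ge\mu$, and let $S$ be its set of minimizers.*

*(a) For all $y$, $\ \mu^2\,\mathrm{dist}^2(y,S)\le2\mu(h(y)-h^*)\le\|\nabla h(y)\|^2$.*

*(b) Gradient descent with step size $1/\beta$ satisfies $\ \mu\,\mathrm{dist}(y^K,S)\le e^{-K\mu/(2\beta)}\|\nabla h(y^0)\|$.*

*Proof.* (a) The second inequality is the PL condition. It says that $\psi=\sqrt{h-h^*}$ has $\|\nabla\psi\|\ge\sqrt{\mu/2}$ outside $S$. Fix $0<c<\sqrt{\mu/2}$, and let $p$ minimize the continuous coercive function $\psi+c\|\cdot-y\|$. If $p\notin S$, minimality would give $\|\nabla\psi(p)\|\le c$, a contradiction. Hence $p\in S$, and comparing $p$ with $y$ gives $c\|p-y\|\le\psi(y)$. Let $c\uparrow\sqrt{\mu/2}$.

(b) Each step lowers $h$ by at least $\|\nabla h\|^2/(2\beta)\ge(\mu/\beta)(h-h^*)$. So $h(y^K)-h^*\le e^{-K\mu/\beta}(h(y^0)-h^*)$. Apply (a) at $y^K$ and at $y^0$. ∎

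All solution sets below are nonempty and closed, so nearest points exist.

### Proof of Lemma 4.1

Let $z_1,z_2\in Y^*(x)$. Since $\nabla_yg(x,z_i)=0$, we have $\|\nabla_yh_\sigma(x+s,z_i)\|\le\ell(\sigma+\|s\|)$. By the PL condition, each value $h_\sigma(x+s,z_i)$ exceeds $\min_yh_\sigma(x+s,y)$ by at most $\ell^2(\sigma+\|s\|)^2/(2\mu)$. Therefore

$$
|h_\sigma(x+s,z_1)-h_\sigma(x+s,z_2)|\le\frac{\ell^2}{2\mu}(\sigma+\|s\|)^2\qquad(0\le\sigma\le\bar\sigma).
$$

So the difference on the left has vanishing derivatives in $\sigma$ and in $s$ at $(\sigma,s)=(0,0)$. These derivatives are $f(x,z_1)-f(x,z_2)$ and $\nabla_xg(x,z_1)-\nabla_xg(x,z_2)$. ∎

### Proof of Lemma 4.2

By Lemma 4.1, the vector $G=G_\sigma(x,y,z)$ does not depend on $z\in Y^*(x)$. We may thus take $z$ to be a point of $Y^*(x)$ nearest to $y$. Let $z'$ be a point of $Y^*(x+s)$ nearest to $z$, and put

$$
u=(x,z),\qquad a=(0,\,y-z),\qquad b=(s,\,z'-z).
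$$

We have $\|\nabla_yg(x,y)\|=\sigma\|\nabla_yf(x,y)\|\le\ell\sigma$ and $\|\nabla_yg(x+s,z)\|\le\ell\|s\|$. Lemma C.1(a) gives $\|y-z\|\le\kappa\sigma$ and $\|z'-z\|\le\kappa\|s\|$. Hence

$$
\|a\|\le\kappa\sigma,\qquad\|b\|\le\sqrt2\,\kappa\|s\|. \tag{4}
$$

By optimality of $y$ and $z$, $\ \nabla h_\sigma(u+a)-\nabla g(u)=(\sigma G,0)$. By Lemma 4.1, $\varphi(x)=f(u)$ and $\varphi(x+s)=f(u+b)$. Consequently

$$
\varphi(x+s)-\varphi(x)-\langle G,s\rangle
=\underbrace{f(u+b)-f(u)-\langle\nabla f(u+a),b\rangle}_{P}
-\frac1\sigma\underbrace{\langle\nabla g(u+a)-\nabla g(u),b\rangle}_{Q}.
$$

Every point of the segment $[u,u+b]$ is within $\|a\|+\|b\|$ of $u+a$. The mean value theorem therefore gives $|P|\le\ell\|b\|(\|a\|+\|b\|)$.

To bound $Q$, exchange $a$ and $b$. We have

$$
\langle\nabla g(u+b)-\nabla g(u),a\rangle=0,
$$

because $a$ has no $x$-component and $\nabla_yg$ vanishes at both $u$ and $u+b$. With $H=\nabla^2g(u)$, two applications of (1) give

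$$
|Q-\langle Ha,b\rangle|\le\tfrac\ell2\|a\|^2\|b\|,\qquad|\langle Hb,a\rangle|\le\tfrac\ell2\|b\|^2\|a\| .
$$

Since $H$ is symmetric, $|Q|\le\frac\ell2\|a\|\|b\|(\|a\|+\|b\|)$. Using (4) and $\kappa\ge1$, we conclude that

$$
|P|+\frac{|Q|}\sigma\le\frac32\,\ell\kappa\,\|b\|(\|a\|+\|b\|)\le3\ell\kappa^3\|s\|(\sigma+\|s\|).\qquad∎
$$

### Proof of Lemma 4.3

Fix $x$. Let $G$ and $G'$ be any two vectors as in Lemma 4.2, with parameters $\sigma$ and $\sigma'$. The two instances of (2) give

$$
|\langle G-G',s\rangle|\le L\|s\|(\sigma+\sigma'+2\|s\|).
$$

Letting $s\to0$ in the direction $G-G'$ yields $\|G-G'\|\le L(\sigma+\sigma')$. By the Cauchy criterion, $G'$ has a limit $G_0$ as $\sigma'\to0$, and $\|G-G_0\|\le L\sigma$. In this limit, (2) becomes

$$
|\varphi(x+s)-\varphi(x)-\langle G_0,s\rangle|\le L\|s\|^2 .
$$

Hence $\varphi$ is differentiable at $x$ with $\nabla\varphi(x)=G_0$, and both claims follow. ∎

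### Proof of Theorem 4.1

Both $g$ and $h_\sigma$ are $\beta$-smooth, and (3) gives $\beta\le2\ell$ and $2\beta\eta\le1$. Define the residual before the $t$-th inner loop and the error after it by

$$
\begin{aligned}
r_t&=\|\nabla_yh_\sigma(x_t,y_t)\|+\|\nabla_yg(x_t,z_t)\|,\\
e_t&=\frac\beta\sigma\Big(\mathrm{dist}(y_{t+1},Y^*_\sigma(x_t))+\mathrm{dist}(z_{t+1},Y^*(x_t))\Big).
\end{aligned}
$$

Compare $y_{t+1}$ and $z_{t+1}$ with their nearest points in $Y^*_\sigma(x_t)$ and $Y^*(x_t)$, where the respective $y$-gradients vanish. Smoothness and Lemma 4.3 give

$$
\|v_t-\nabla\varphi(x_t)\|\le e_t+L\sigma, \tag{5}
$$

$$
r_{t+1}\le\sigma e_t+2\beta\eta\|v_t\|\le e_t+\|v_t\|. \tag{6}
$$

Lemma C.1(b) and the choice of $K$ give $e_t\le\sigma r_t/4$. Also $r_0\le2\ell\sqrt R+\sigma\ell\le L\sqrt{R+1}$. Hence

$$
e_{t+1}\le\tfrac14(e_t+\|v_t\|),\qquad e_0\le\tfrac14L\sigma\sqrt{R+1}. \tag{7}
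$$

By Lemma 4.3 and $L\eta\le1/4$,

$$
\begin{aligned}
\varphi(x_{t+1})-\varphi(x_t)&\le-\eta\langle\nabla\varphi(x_t),v_t\rangle+\tfrac\eta4\|v_t\|^2\\
&=-\tfrac\eta2\|\nabla\varphi(x_t)\|^2-\tfrac\eta4\|v_t\|^2+\tfrac\eta2\|v_t-\nabla\varphi(x_t)\|^2 .
\end{aligned} \tag{8}
$$

By (5), the last term is at most $\eta e_t^2+\eta(L\sigma)^2$. By (7), $2\eta e_{t+1}^2\le\frac\eta4(e_t^2+\|v_t\|^2)$. Adding these inequalities shows that $\Phi_t=\varphi(x_t)+2\eta e_t^2$ satisfies

$$
\Phi_{t+1}\le\Phi_t-\tfrac\eta2\|\nabla\varphi(x_t)\|^2+\eta(L\sigma)^2 .
$$

Sum over $t$, and use $\Phi_T\ge\inf\varphi$, (7) and (3):

$$
\frac1T\sum_{t=0}^{T-1}\|\nabla\varphi(x_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{4e_0^2}{T}+2(L\sigma)^2\le\frac{\epsilon^2}4+\frac{\epsilon^2}{16}+\frac{\epsilon^2}2<\epsilon^2 . \tag{9}
$$

Each outer iteration uses $3K+3$ gradient calls, and the least admissible $K$ is $\mathcal O(\kappa\log(\kappa/\sigma))$. This gives the stated complexity. ∎

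## Appendix D. Proof of Theorem 4.2

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and put

$$
M=\sigma M_f+M_g,\qquad \nu=\frac{2\beta M}{\mu\sigma\sqrt B}\le\frac{\epsilon}{50}.
$$

Every mini-batch gradient of $g$ or $h_\sigma$ is conditionally unbiased, with variance at most $M^2/B$. The iterates have finite second moments because the gradients are Lipschitz, so $\varphi(x_t)$ is integrable by Lemma 4.3.

Condition on the start of an inner loop, and let $h$ be either inner objective, with minimizer set $S$. Smoothness and the PL condition give

$$
\mathbb E[h(y^{k+1})-h^*]\le\Big(1-\frac\mu\beta\Big)\mathbb E[h(y^k)-h^*]+\frac{M^2}{2\beta B}.
$$

Iterating and applying Lemma C.1(a), we obtain

$$
\mu^2\,\mathbb E\,\mathrm{dist}^2(y^K,S)\le e^{-K\mu/\beta}\|\nabla h(y^0)\|^2+M^2/B .
$$

Define $r_t$ and $e_t$ as in Appendix C. Taking full expectations and using the triangle inequality in $L^2$ gives

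$$
\|e_t\|_{L^2}\le\tfrac\sigma4\|r_t\|_{L^2}+\nu .
$$

Inequality (6) holds on every sample path. The sampling error in step 3 has $L^2$ norm at most $2M/(\sigma\sqrt B)\le\nu$. Therefore the numbers $\tilde e_t=\max\{\|e_t\|_{L^2}-2\nu,\,0\}$ satisfy

$$
\begin{gathered}
\|v_t-\nabla\varphi(x_t)\|_{L^2}\le\tilde e_t+(L\sigma+3\nu),\\
\tilde e_{t+1}\le\tfrac14(\tilde e_t+\|v_t\|_{L^2}),\qquad\tilde e_0\le\tfrac14L\sigma\sqrt{R+1}.
\end{gathered}
$$

These are (5) and (7), with the bias in (5) raised to $L\sigma+3\nu\le0.56\,\epsilon$. Take expectations in (8) and use the potential $\mathbb E\varphi(x_t)+2\eta\tilde e_t^2$. Exactly as in (9),

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\varphi(x_t)\|^2\le\frac{\epsilon^2}4+\frac{\epsilon^2}{16}+2(0.56\,\epsilon)^2<\epsilon^2 .
$$

Finally, for $\sigma\asymp\epsilon/(\ell\kappa^3)$ the least admissible batch size is

$$
B=\mathcal O\big(1+\kappa^2M_f^2\epsilon^{-2}+\ell^2\kappa^8M_g^2\epsilon^{-4}\big).
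$$

Multiplying by the count in Theorem 4.1 proves both bounds. ∎
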